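# Sharp Bounds and Inference for the Win Ratio of Two Hierarchical Endpoints under Informative Censoring and Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

The win ratio (WR) compares two treatments on prioritized endpoints. For a terminal event followed by a non-survival outcome, Liu et al. (2026a) showed that a Kaplan–Meier plug-in estimator is consistent and asymptotically normal, provided that censoring is non-informative and the second outcome is missing at random. We extend this theorem to censoring and missingness that depend on the unobserved outcomes in an unspecified way, up to a stated bound. Outcomes and censoring times may be discrete, continuous or mixed.

The WRs compatible with the data form an interval, whose endpoints we obtain from a nonlinear Kaplan–Meier recursion. The estimated endpoints are always root-$n$ consistent. We give a necessary and sufficient condition for a centered normal limit, together with a closed-form variance estimator. Under odds-ratio bounds the condition always holds. We also construct confidence limits that remain uniformly valid without this condition and are asymptotically optimal under it. The original theorem is the case of no dependence.

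## 1 Introduction

Many randomized trials rank their endpoints by clinical importance, for instance death first and quality of life second. The win ratio of Pocock et al. (2012) summarizes such a hierarchy by the odds that a treated participant fares better than a control, among untied pairs.

Liu et al. (2026a) encode two such endpoints in one $\mathcal S$-score and regard a missing second endpoint as censoring of that score. Their main result is that the resulting Kaplan–Meier estimator of the WR, studentized by its influence function, is asymptotically standard normal. It assumes finite support, non-informative censoring and missingness at random (MAR).

The last two assumptions cannot be checked, and they can decide the conclusion. In the ISCHEMIA trial, those authors estimate a WR of 1.26, whereas their worst- and best-case analyses give 0.91 and 1.68. They leave a formal treatment of departures from these assumptions to future work.

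Other extensions retain ignorability. Dobler and Pauly (2018) treat the Mann–Whitney effect for general distributions under independent censoring, so removing finite support alone would not be new. Recent weighted and doubly robust methods allow censoring or missingness to depend on recorded variables (Fang and Li, 2026; Huang et al., 2026; Li, 2026; Liu et al., 2026b).

The closest work on non-ignorable mechanisms concerns other estimands. Peterson (1976) bounds a survival curve without assumptions, and Slud and Rubinstein (1983) bound it by restricting the death hazard after censoring. Scharfstein and Robins (2002) estimate it when the selection function is fully specified. For one stage of bounded selection, as in Tan (2006), sharp bounds are given by Masten and Poirier (2018) and Dorn and Guo (2023). Bruns-Smith and Zhou (2023) and Tan (2025) treat means over finitely many stages. Our backward recursion is a continuous-time relative of these constructions.

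We allow selection at every time point and optimize the WR over all mechanisms within the stated bounds. To our knowledge, the resulting sharp interval and its inference theory are new. Two difficulties arise: the recursion has as many nonlinear steps as there are censoring times, and the bounds need not be differentiable in the data distribution. A single expansion, valid uniformly over distributions, handles both.

Section 2 presents the method and results. Section 3 gives an example, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation and set-up

Groups $z\in\{a,b\}$ provide independent i.i.d. samples of sizes $n_z$. Let $n=n_a+n_b$ and suppose $n_z/n\to\lambda_z\in(0,1)$. We omit $z$ when discussing one group.

Fix a horizon $h$. The first endpoint $Y_1>0$ is the time of the terminal event if it occurs by $h$, and is $h+1$ otherwise. The second endpoint $Y_2\ge0$ is defined for survivors. The hierarchy is the ordering of
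$$\mathcal S=Y_1+I(Y_1>h)Y_2 .$$

Put $h^*=h+1/2$. The *exit time* $C$ is the censoring time in $(0,h]$ if follow-up is censored, $h^*$ if only $Y_2$ is missing, and $\infty$ otherwise. We observe $O=(T,\Delta)$, where $T=\min(\mathcal S,C)$ and $\Delta=I(\mathcal S\le C)$.

Write $P$ for the law of $O$, and set
$$P_d(\cdot)=P(T\in\cdot\,,\Delta=d),\qquad y(t)=P(T>t).$$
The letter $A$ denotes a half-line $(s,\infty)$ or $[s,\infty)$.

### 2.2 The win ratio estimand and the assumptions

If $F_z$ is the law of $\mathcal S_z$, the estimand is
$$\theta(F_a,F_b)=p_W/p_L,\qquad p_W=\Pr(\mathcal S_a>\mathcal S_b),\quad p_L=\Pr(\mathcal S_a<\mathcal S_b).$$

Kaplan–Meier estimation gives participants who exit at $v$ the same prognosis as those who remain. We only bound the difference. Choose a convex $\phi_v^-$ and a concave $\phi_v^+$, both nondecreasing Lipschitz maps of $[0,1]$ onto itself. These *bounding functions* may differ between groups, and are constant in $v$ on each of finitely many intervals. In particular, censoring and missingness can have different bounds. Extend the functions linearly outside $[0,1]$, using their end slopes.

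**Assumption 1 (Bounded informativeness).** In each group, for $P_0$-almost every $v$ and every $A$,
$$\phi_v^-\{\Pr(\mathcal S\in A\mid T>v)\}\le \Pr(\mathcal S\in A\mid T=v,\Delta=0)\le\phi_v^+\{\Pr(\mathcal S\in A\mid T>v)\}.$$

Our main example, for $\Gamma\ge1$, is the odds-ratio bound
$$\phi^\pm(p)=\frac{\Gamma^{\pm1}p}{1-p+\Gamma^{\pm1}p}.\tag{1}$$
By Bayes' rule, it holds if the exit odds (hazards, in continuous time) of any two participants at risk differ by a factor of at most $\Gamma$. These odds may depend on future outcomes and unmeasured variables.

A second example is
$$\phi^+(p)=\min\{\Gamma p,\,1-(1-p)/\Gamma\},\qquad \phi^-(p)=1-\phi^+(1-p).\tag{2}$$
It holds if the likelihood ratio of $\mathcal S$ between those exiting and those remaining lies in $[1/\Gamma,\Gamma]$, the analogue of Tan's (2006) model.

**Assumption 2 (Positivity).** For some $\varepsilon>0$, the pair $(P_a,P_b)$ belongs to the class $\mathcal P_\varepsilon$ in which each of
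$$y_a(h^*),\quad y_b(h^*),\quad \Pr(T_a>T_b,\ \Delta_a=\Delta_b=1),\quad \Pr(T_a<T_b,\ \Delta_a=\Delta_b=1)$$
is at least $\varepsilon$.

Thus complete cases, observed wins and observed losses must be possible. No other distributional condition is imposed.

### 2.3 Estimation method when censoring or missingness is informative

For $\phi=\phi^+$ or $\phi^-$, solve the backward equation
$$Q_A(t)=P_1\{A\cap(t,\infty)\}+\int_{(t,h^*]}\phi_v\{q_A(v)\}\,P_0(dv),\qquad q_A=Q_A/y,\tag{3}$$
on $[0,h^*]$. Denote the resulting $Q_A(0)$ by $F^\pm(A)$.

**Theorem 1.** Under Assumption 2, equation (3) has a unique bounded solution, and $F_z^\pm$ are probability distributions. The WRs of the full-data laws that satisfy Assumption 1 and generate $(P_a,P_b)$ form exactly the interval
$$[\theta^-,\theta^+]=[\theta(F_a^-,F_b^+),\ \theta(F_a^+,F_b^-)].$$

We estimate $\theta^\pm$ by substituting the empirical laws. In one group, let $v_1>v_2>\cdots$ be the observed exit times. Suppose $d_j$ participants exit at $v_j$ and $r_j$ have $T>v_j$. Then
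$$\hat q_A(v_j)=\frac{\#\{i:\Delta_i=1,\,T_i\in A,\,T_i>v_j\}+\sum_{l<j}d_l\,\phi_{v_l}\{\hat q_A(v_l)\}}{r_j},$$
$$\hat F(A)=\frac{\#\{i:\Delta_i=1,\,T_i\in A\}+\sum_jd_j\,\phi_{v_j}\{\hat q_A(v_j)\}}{n_z}.$$
The whole computation takes $O(n^2)$ operations. For $\phi(p)=p$ it is Efron's (1967) redistribution form of the Kaplan–Meier estimator. If a group has no complete case, or there is no observed win or no observed loss, set $\hat\theta^\pm=1$.

Interchanging the groups turns $\theta^+$ into $1/\theta^-$. It therefore suffices to study
$$\vartheta=\log\theta^+,\qquad\hat\vartheta=\log\hat\theta^+.$$
From now on, group $a$ uses $\phi^+$ and group $b$ uses $\phi^-$. We drop these superscripts, and evaluate $p_W,p_L$ at the corresponding solutions of (3).

### 2.4 Variance estimation

Let $\phi'$ be the right derivative. Define
$$f_A(O)=\Delta I(T\in A)+(1-\Delta)\phi_T\{q_A(T)\},$$
$$\kappa_A(dv)=\frac{\phi_v'\{q_A(v)\}}{y(v)}P_0(dv),\qquad \omega_A(t)=\prod_{0<v<t}\{1+\kappa_A(dv)\},$$
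where the last expression is a product integral, and
$$\psi_A(O)=f_A(O)-F(A)+\int_{(0,T)}\{f_A(O)-q_A(v)\}\,\omega_A(v)\,\kappa_A(dv).\tag{4}$$

Define measures $\mu_a,\mu_b$ on half-lines by
$$\int g\,d\mu_a=\int\Big\{\frac{g((s,\infty))}{p_W}+\frac{g([s,\infty))}{p_L}\Big\}F_b(ds),\qquad
\int g\,d\mu_b=\int\Big\{\frac{g([s,\infty))}{p_W}+\frac{g((s,\infty))}{p_L}\Big\}F_a(ds).$$
Finally, put
$$\psi_a=\int\psi_{a,A}\,\mu_a(dA),\qquad\psi_b=-\int\psi_{b,A}\,\mu_b(dA),\qquad\sigma^2=\sum_z\frac{E\psi_z^2}{\lambda_z}.$$
Substituting the empirical laws gives the closed-form estimator
$$\hat\sigma^2=\sum_z\frac{n}{n_z^2}\sum_i\hat\psi_z(O_{zi})^2 .$$

The following condition decides whether Wald inference applies.

**(R)** In each group, $\phi_v$ is differentiable at $q_A(v)$ for $(P_0\otimes\mu)$-almost every $(v,A)$.

**Theorem 2.** Suppose Assumption 2 holds.

(a) There is $c>0$, depending only on $\varepsilon$ and the bounding functions, such that for all sample sizes and $0<x\le1$,
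$$\Pr(|\hat\vartheta-\vartheta|>x)\le4\exp\{-c\min(n_a,n_b)x^2\}.$$

(b) For every fixed law, $\sqrt n(\hat\vartheta-\vartheta)$ converges in distribution. The limit is centered normal if and only if (R) holds. Otherwise its mean is strictly negative.

(c) Under (R), we have $\sigma\ge\varepsilon^2$, $\hat\sigma\to_p\sigma$, and
$$\hat\vartheta-\vartheta=\sum_z\frac1{n_z}\sum_i\psi_z(O_{zi})+o_p(n^{-1/2}),\qquad\frac{\sqrt n(\hat\vartheta-\vartheta)}{\hat\sigma}\xrightarrow{d}\mathcal N(0,1).$$
If the bounding functions are differentiable, as in (1), then (R) always holds and these conclusions are uniform over $\mathcal P_\varepsilon$.

**Remark 1.** The model of Liu et al. (2026a, Remark 2) makes $\mathcal S$ and $C$ independent, so Assumption 1 holds with $\Gamma=1$. Then $\theta^-=\theta^+$ is the WR, $\hat\theta^\pm$ is their estimator, and $\psi_a,\psi_b$ are its influence functions on the log scale. In that model, Assumption 2 says only that complete cases can occur and the WR is positive and finite. Theorem 2(c) and the delta method thus recover their theorem.

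### 2.5 Extension to distributions that violate (R)

A negative limiting mean moves the estimated upper bound inward, so it cannot be ignored. We correct for it by subsampling (Politis and Romano, 1994).

Choose $m=m_a+m_b\to\infty$ with $m/n\to0$ and $m_z/m\to\lambda_z$. Recompute the estimator, as $\hat\vartheta^*$, on all pairs of subsets of sizes $m_a,m_b$. For $0<\alpha<1/2$, let $\hat c$ be the $(1-\alpha)$-quantile of the values $\sqrt m(\hat\vartheta-\hat\vartheta^*)$. Set
$$U_n=\hat\vartheta+\hat c/\sqrt n,\qquad z_\alpha=\Phi^{-1}(1-\alpha).$$

**Theorem 3.**

(a) For every $\varepsilon>0$, $\ \liminf_n\inf_{\mathcal P_\varepsilon}\Pr(\vartheta\le U_n)\ge1-\alpha$.

(b) For every fixed law in $\mathcal P_\varepsilon$, $\ \Pr(\vartheta\le U_n)\to1-\alpha$.

(c) Let $U_n'$ be any upper confidence limit for the true log WR with asymptotic level $1-\alpha$ uniformly under Assumptions 1 and 2, for each $\varepsilon$. At any law satisfying Assumption 2 and (R), and for every $x>0$,
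$$\limsup_n\Pr\{\sqrt n(U_n'-\vartheta)\le x\}\le\Phi(x/\sigma-z_\alpha).$$
Both $U_n$ and $\hat\vartheta+z_\alpha\hat\sigma/\sqrt n$ attain this bound.

Using $\alpha/2$ for each ordering of the groups gives a confidence interval for $[\theta^-,\theta^+]$, and hence for the true WR, with uniform asymptotic level $1-\alpha$.

**Remark 2.** Subsampling is not uniformly valid in general (Andrews and Guggenberger, 2010). Here it is valid because the error distribution at size $m$ asymptotically dominates the one at size $n$, which is the criterion of Romano and Shaikh (2012). The idea of obtaining one-sided validity from convexity appears in Hong and Li (2018) and Fang and Santos (2019). Lemma 2 supplies the required structure for equation (3).

## 3 An Example

Suppose there are no deaths and no censoring, and $Y_2$ is binary. The WR is then an odds ratio. Let 20% of outcomes be missing in each group, with complete-case success rates 0.6 and 0.4. MAR gives a WR of 2.25, and the worst and best cases give $[0.85,4.52]$. Under (1) with $\Gamma=2$, the sharp interval is $[1.70,2.90]$.

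The same setting shows why Theorem 3 is needed. Use (2) with $\Gamma>1$. Let group $b$ be fully observed, and let the complete-case success rate in group $a$ be $1/(1+\Gamma)$, so that (R) fails. Expanding on either side of this rate gives
$$\sqrt n(\hat\vartheta-\vartheta)\xrightarrow{d}s_-ZI(Z<0)+s_+ZI(Z>0)+s_0Z',$$
where $Z,Z'$ are independent standard normal variables, $s_->s_+>0$ and $s_0>0$.

Put $W_\pm=(s_\pm Z+s_0Z')/(s_\pm^2+s_0^2)^{1/2}$. The Wald upper limit misses $\vartheta$ with limiting probability
$$\Pr(Z<0,W_-<-z_\alpha)+\Pr(Z>0,W_+<-z_\alpha).$$
Replacing $W_-$ by $W_+$ would give exactly $\alpha$. Since $W_-$ is more strongly correlated with $Z$, and a bivariate normal distribution function is strictly increasing in the correlation, the Wald limit undercovers.

## 4 Concluding Remarks

The $\mathcal S$-score theory extends to informative censoring and missingness once its target is replaced by the identified interval. Under odds-ratio bounds, it keeps both its normal limit and its closed-form variance for every distribution satisfying positivity.

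There are three limitations. First, the data cannot determine $\Gamma$, because Theorem 1 makes every observed law compatible with every choice. Results should be reported over a range of values. Second, our constants deteriorate as $\Gamma$ grows or complete cases become rare, and we have not studied finite-sample coverage numerically. Third, sharpness refers to the data $(T,\Delta)$. We have not treated covariate adjustment, and assumptions stated conditionally on covariates would give different bounds.

## A Appendix: Technical Proofs

We write $\int_t$ for integration over $(t,h^*]$, and $Gf$ for $\int f\,dG$. Constants $K$ depend only on $\varepsilon$, the bounding functions and, for the scaled processes, $\lambda_a,\lambda_b$.

### A.1 Proof of Theorem 1

**Lemma 1.** Let $g$ be bounded and measurable. Let $b(v,x)$ be measurable and $M$-Lipschitz in $x$, with $b(\cdot,0)$ bounded. Then
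$$x(t)=g(t)+\int_tb\{v,x(v)\}P_0(dv)$$
has a unique bounded solution. A bounded function satisfying the equation up to an error $r$ is within $re^M$ of it. If $b$ is nondecreasing in $x$, every bounded subsolution (with $\le$ in place of $=$) lies below it, and every bounded supersolution lies above it.

*Proof.* The set $\{v_1<\dots<v_k\}$ has $P_0^{\otimes k}$-measure at most $1/k!$. Hence the Picard iterates converge uniformly. Iteration also gives Gronwall's inequality: a bounded $u\ge0$ with $u(t)\le r+M\int_tu\,dP_0$ satisfies $u\le re^M$. Apply this to the absolute value, or to the positive or negative part, of the difference from the solution. ∎

*The solutions are distributions.* Consider (3) with $\phi=\xi\phi^++(1-\xi)\phi^-$, where $0\le\xi\le1$. Since $y\ge\varepsilon$, Lemma 1 applies. The functions $0$ and $y$ are a subsolution and a supersolution, so $0\le q_A\le1$. Consequently $Q_A$ is nonincreasing, and both $q_A$ and $v\mapsto\phi_v\{q_A(v)\}$ have variation at most $K$.

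For $A\subset A'$, including $A=\emptyset$, Lemma 1 gives
$$0\le Q_{A'}(t)-Q_A(t)\le KP_1(A'\setminus A).\tag{A.1}$$
Uniqueness gives $Q_\emptyset=0$, and $Q_A(t)=y(t)$ whenever $A\supset(t,\infty)$. Thus $A\mapsto q_A(v)$ and $A\mapsto H_v(A):=\phi_v\{q_A(v)\}$ define probability laws on $(v,\infty)$. They are absolutely continuous with respect to $P_1$, so they charge only valid scores. Moreover, $F=P_1+\int H_v\,P_0(dv)$ is a probability law with $F\ge P_1$. In particular, $p_W,p_L\ge\varepsilon$.

*Validity.* Under Assumption 1, $t\mapsto\Pr(\mathcal S\in A,T>t)$ is a subsolution of (3) for $\phi^+$ and a supersolution for $\phi^-$. Therefore
$$F^-(A)\le\Pr(\mathcal S\in A)\le F^+(A).$$
A stochastic increase of $\mathcal S_a$, or decrease of $\mathcal S_b$, cannot lower $p_W$ or raise $p_L$. Hence the WR lies in $[\theta^-,\theta^+]$.

*Sharpness.* Draw $(T,\Delta)$ from $P$. If $\Delta=1$, put $\mathcal S=T$ and $C=\infty$. Otherwise put $C=T$ and draw $\mathcal S$ from $H_T$. This law generates $P$, and (3) shows that $\Pr(\mathcal S\in A,T>t)=Q_A(t)$. It therefore satisfies Assumption 1.

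Use $\xi$ in group $a$ and $1-\xi$ in group $b$. By Lemma 1 the resulting $F_z(A)$ are continuous in $\xi$, uniformly in $A$. The WR thus moves continuously from $\theta^-$ to $\theta^+$. ∎

### A.2 A uniform expansion of the estimator

For a signed measure $G$, let $\|G\|$ be the supremum of $|G(T\in J,\Delta=d)|$ over intervals $J$ and $d\in\{0,1\}$. Let $\|f\|_{\rm v}$ be the sum of the suprema and total variations of $f(\cdot,0)$ and $f(\cdot,1)$ in absolute value. Integration by parts gives $|Gf|\le K\|f\|_{\rm v}\|G\|$.

Order the observation space first by $\Delta$ and then by $T$, and generate each sample from uniform variables by the quantile map. By Donsker's theorem and Skorokhod's representation, we may suppose that the two uniform empirical processes converge uniformly, in probability, to independent Brownian bridges $B_a,B_b$.

Let $G_z$ be the image of $\lambda_z^{-1/2}dB_z$ under the quantile map. Precisely, replace $B_z$ by its linear interpolant on a grid of mesh $1/k$, which gives a finite signed measure $G_z^{(k)}$. Then define $G_zf=\lim_kG_z^{(k)}f$ for $\|f\|_{\rm v}<\infty$. With $\mathbb G=\sqrt n(\hat P-P)$, the following hold uniformly in $P$:
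$$\|\mathbb G-G\|=o_p(1),\qquad \|G-G^{(k)}\|\to_p0\ \text{ as }k\to\infty,\qquad |G^{(k)}|_{\rm TV}\le Kk\|B\|_\infty.\tag{A.2}$$

For $\eta>0$ put
$$\nabla_\eta\phi(p;x)=\{\phi(p+\eta x)-\phi(p)\}/\eta,$$
and let $\nabla_0\phi$ be its limit as $\eta\downarrow0$. These functions are nondecreasing and uniformly Lipschitz in $x$. By Lemma 1, there is a unique solution of
$$D_A(t)=G\{f_AI(T>t)\}+\int_t\nabla_\eta\phi_v\Big(q_A(v);\frac{D_A(v)-q_A(v)G(T>v)}{y(v)}\Big)P_0(dv).\tag{A.3}$$
Set
$$\Psi_\eta=\int D_{a,A}(0)\,\mu_a(dA)-\int D_{b,A}(0)\,\mu_b(dA).$$

**Lemma 2.**

(i) The functional $\vartheta$ is Lipschitz on $\mathcal P_\varepsilon$ for $\|\cdot\|$.

(ii) Uniformly over $\mathcal P_\varepsilon$, $\ \sqrt n(\hat\vartheta-\vartheta)=\Psi_{1/\sqrt n}+o_p(1)$.

(iii) $\Psi_\eta$ is a concave, $K$-Lipschitz function of $(B_a,B_b)$ that vanishes at zero. Also, $\Psi_\eta\uparrow\Psi_0$ as $\eta\downarrow0$.

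*Proof.* (i) Let hats refer to any other pair of laws in $\mathcal P_{\varepsilon/2}$. Equation (3) says that $Q_A(t)=P\{f_AI(T>t)\}$. Subtracting the two equations gives
$$\hat Q_A(t)-Q_A(t)=(\hat P-P)\{\hat f_AI(T>t)\}+\int_t\{\phi_v(\hat q_A)-\phi_v(q_A)\}\,dP_0,\tag{A.4}$$
$$\hat q_A-q_A=\{\hat Q_A-Q_A-\hat q_A(\hat y-y)\}/y.\tag{A.5}$$
Since $\|\hat f_A\|_{\rm v}\le K$, Gronwall's inequality yields
$$\sup_{A,t}\,(|\hat Q_A-Q_A|+|\hat q_A-q_A|)\le K\|\hat P-P\|.\tag{A.6}$$
Writing $E_z=\hat F_z-F_z$, we also have the exact identities
$$\begin{aligned}\hat p_W-p_W&=\int E_a((s,\infty))\hat F_b(ds)-\int E_b([s,\infty))F_a(ds),\\ \hat p_L-p_L&=-\int E_a([s,\infty))\hat F_b(ds)+\int E_b((s,\infty))F_a(ds).\end{aligned}\tag{A.7}$$
The win and loss probabilities are at least $\varepsilon/2$, so (i) follows.

(ii) The empirical laws belong to $\mathcal P_{\varepsilon/2}$ with probability tending uniformly to one. The function $(\hat f_A-f_A)I(T>t)$ has variation at most $K$, and its supremum is $O_p(n^{-1/2})$ by (A.6). Splitting $\mathbb G=G^{(k)}+(\mathbb G-G^{(k)})$ and using (A.2) shows that its $\mathbb G$-integral is $o_p(1)$, uniformly in $A,t$.

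Replacing $\hat q_A$ by $q_A$ on the right of (A.5) costs $O_p(n^{-1})$. Hence $\sqrt n(\hat Q_A-Q_A)$ satisfies (A.3), with $\eta=n^{-1/2}$, up to $o_p(1)$. By Lemma 1,
$$\sup_A|\sqrt n\,E_z(A)-D_{z,A}(0)|=o_p(1).$$

It remains to replace $\hat F_b$ by $F_b$ in (A.7). First take $G$ in (A.3) to be a signed measure of total variation at most $M$. For a finite chain $A_0\subset A_1\subset\cdots$, put
$$V(t)=\sum_j|D_{A_j}(t)-D_{A_{j-1}}(t)|.$$
There are three contributions to $V$.

- The first term of (A.3) contributes at most $M$, since $f_A\in[0,1]$ is monotone in $A$.
- The second arguments of $\nabla_\eta\phi$ are bounded by $KM$. Their absolute increments sum to at most $\{V(v)+M\}/\varepsilon$.
- For the first arguments, use $\nabla_\eta\phi(p;x)=\int_0^x\phi'(p+\eta w)\,dw$. Their contribution to the integrand is at most
$$\int_{-KM}^{KM}\sum_j|\phi'(q_{A_j}+\eta w)-\phi'(q_{A_{j-1}}+\eta w)|\,dw.$$
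This is at most a constant times $M$, since $q_A$ is monotone in $A$ and $\phi'$ is monotone and bounded.

Thus $V(t)\le KM+K\int_tV\,dP_0$. It follows that $A\mapsto D_A(0)$ has variation at most $KM$, whatever the value of $\eta>0$.

By Lemma 1, replacing the Gaussian $G$ by $G^{(k)}$ changes $D_A(0)$ by at most $K\|G-G^{(k)}\|$. The integral of $D_{a,A}(0)$ against $\hat F_b-F_b$, for either type of half-line, is therefore bounded in absolute value by
$$K\|G_a-G_a^{(k)}\|+K|G_a^{(k)}|_{\rm TV}\sup_A|E_b(A)|.$$
Let $n\to\infty$ and then $k\to\infty$. The replacement is justified, and expanding $\log\hat p_W-\log\hat p_L$ proves (ii).

(iii) The Lipschitz property and the value at zero follow from Lemma 1. In group $a$, $\nabla_\eta\phi$ is concave in $x$. An average of solutions of (A.3) is therefore a subsolution for the averaged $G$, so $D_A$ is concave in $G$. Also $\nabla_\eta\phi$ is nonincreasing in $\eta$, and by comparison so is $D_A$. Both statements reverse in group $b$. Finally, dominated convergence shows that the monotone limit of $D_A$ solves (A.3) with $\eta=0$. ∎

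### A.3 Proof of Theorem 2

Part (a) follows from Lemma 2(i), applied on $\mathcal P_{\varepsilon/2}$, and Massart's (1990) inequality: an empirical distribution function from $N$ observations has uniform error exceeding $u$ with probability at most $2e^{-2Nu^2}$.

**The influence function.** Let $\beta_A(v)$ be a measurable choice between the two one-sided derivatives of $\phi_v$ at $q_A(v)$. Let $\psi^\beta$ denote the functions of Section 2.4 with this slope.

Replace $\nabla_\eta\phi(p;x)$ in (A.3) by $\beta_A(v)x$, and call the solution $D^\beta_A$. The function $u(t)=D_A^\beta(t)-G\{f_AI(T>t)\}$ satisfies
$$u(t)=\int_t\big[u(v)+G\{(f_A-q_A(v))I(T>v)\}\big]\kappa_A(dv).$$
Iteration shows that $u(0)$ is the integral of the $G$-term against $\omega_A\,d\kappa_A$. Hence
$$D_A^\beta(0)=G\psi_A^\beta+F(A)\,G(1).\tag{A.8}$$
Equation (3) gives
$$P[\{f_A-q_A(v)\}I(T>v)]=0,\tag{A.9}$$
so $P\psi_A^\beta=0$. Also $\|\psi_A^\beta\|_{\rm v}\le K$.

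We have $\nabla_0\phi(q_A;x)\le\beta_Ax$ in group $a$, and the reverse in group $b$. Comparison gives
$$\Psi_\eta\le\Psi_0\le L^\beta:=G_a\psi_a^\beta+G_b\psi_b^\beta.\tag{A.10}$$
The variable $L^\beta$ is centered normal. For the right derivative its variance is $\sigma^2$, and under (R) it equals $\Psi_0$.

By Lemma 2, $\sqrt n(\hat\vartheta-\vartheta)$ converges in distribution to $\Psi_0$ at every fixed law. Under (R), (A.2) also gives the linear expansion in (c). If the bounding functions are differentiable, their derivatives are uniformly continuous. Lemma 1 then gives $\Psi_{1/\sqrt n}-\Psi_0=o_p(1)$ uniformly over $\mathcal P_\varepsilon$.

**The variance is positive.** This step does not use (R). Put $\mathcal B_t=\{T>t\}\cup\{T=t,\Delta=0\}$. On $\mathcal B_t$,
$$\psi_A(O)-\psi_A(t,1)=\omega_A(t)\{f_A(O)-I(t\in A)\}+\int_{[t,T)}\{f_A(O)-q_A(v)\}\omega_A(v)\kappa_A(dv).$$
The last term integrates to zero over $\mathcal B_t$, by (A.9). The first term vanishes if $t\in A$. If $t\notin A$, its integral is at least $P_1(A)$, because $\omega_A\ge1$.

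Define
$$\zeta(O)=\int I(O\in\mathcal B_t)P_1(dt)-\Delta P(\mathcal B_t)\big|_{t=T}.$$
Then $|\zeta|\le1$, and the preceding calculation gives $P(\psi_A\zeta)\ge P_1(A)P_1(A^c)$. Thus
$$\operatorname{sd}(\psi_z)\ge\int P_{1z}(A)P_{1z}(A^c)\,\mu_z(dA).$$

Let primes denote independent copies, and let $\Pr_1$ additionally require every displayed observation to have $\Delta=1$. Since $F_z\ge P_{1z}$,
$$\begin{aligned}\operatorname{sd}(\psi_a)+\operatorname{sd}(\psi_b)&\ge{\Pr}_1(T_a<T_b\le T_a')+{\Pr}_1(T_b'<T_a'\le T_b)\\&\ge{\Pr}_1(T_a<T_b,\ T_b'<T_a')\ge\varepsilon^2.\end{aligned}$$
The Cauchy–Schwarz inequality gives $\sigma\ge\varepsilon^2$.

**Necessity of (R).** Suppose (R) fails in one group. At a point of nondifferentiability, $0<q_A(v)<1$, so $P_1(A)>0$ by (A.1). There is a decreasing sequence of half-lines of positive $P_1$-mass inside $(h^*,\infty)$ such that every half-line of positive mass contains one of them. We can thus choose one, $A_0$, for which the nondifferentiability set has positive measure within $\{A\supset A_0\}$.

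For $A\supset A_0$, let $\beta\le\beta'$ be the two one-sided derivatives. Let the two choices agree elsewhere. Take $G$ to be $P$ restricted to $\{T\in A_0\}$, with mass $\gamma>0$.

For $A\supset A_0$, both $G\{f_AI(T>t)\}$ and $G(T>t)$ equal $\gamma$ on $[0,h^*]$. Comparison gives $D_A^{\beta'}\ge D_A^\beta\ge\gamma$. Subtracting the two equations,
$$D_A^{\beta'}(0)-D_A^\beta(0)\ge\gamma\int(\beta_A'-\beta_A)(1-q_A)\,dP_0.$$
The $\mu$-integral of the right side is positive. By (A.8), the centered function $\psi_z^{\beta'}-\psi_z^\beta$ is not $P$-almost surely zero. Hence $L^{\beta'}-L^\beta$ has positive variance, and (A.10) gives
$$E\Psi_0\le E\min(L^\beta,L^{\beta'})=-\tfrac12E|L^\beta-L^{\beta'}|<0.$$
This completes (b).

**Consistency of the variance estimator.** Put $d_n=\sum_z\|\hat P_z-P_z\|$. First replace $\phi_v'$ in Section 2.4 by a bounded nonnegative Lipschitz function $\ell_v$, constant in $v$ on the same intervals as $\phi_v$.

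The density $\ell_v(q_A)/y$ has bounded variation. By (A.6), $\hat\kappa_A-\kappa_A$ is $O(d_n)$ on every interval. Since $\omega_A(t)=1+\int_{(0,t)}\omega_A\,d\kappa_A$, integration by parts and Gronwall's inequality give the same order for $\hat\omega_A-\omega_A$, and then for $\hat\psi_A-\psi_A$.

By (A.1), $A\mapsto\psi_A(O)$ is Lipschitz in $P_1(A)$, apart from the single jump of $I(T\in A)$. Replacing $\mu$ by $\hat\mu$ therefore also costs $O(d_n)$. So for Lipschitz slopes, $\sup|\hat\psi_z-\psi_z|=O(d_n)$.

For the actual derivative, use the Lipschitz envelopes
$$\ell_k(p)=\inf_x\{\phi'(x)+k|x-p|\},\qquad u_k(p)=\sup_x\{\phi'(x)-k|x-p|\}.$$
Changing the slope from $\beta$ to $\beta'$ changes $\psi_A$ by at most $K\int|\beta-\beta'|\,dP_0$. Consequently,
$$\sup|\hat\psi_z-\psi_z|\le K_kd_n+K\iint(u_k-\ell_k)\{q_A(v)\}\,P_0(dv)\,\mu(dA).$$
Here the empirical version of the double integral is within $K_kd_n$ of the displayed one, by the same bounded-variation argument.

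Under (R), the double integral tends to zero as $k\to\infty$ by dominated convergence. It does so uniformly when $\phi'$ is continuous. Since $\psi_z$ is uniformly bounded, the law of large numbers gives $\hat\sigma-\sigma=o_p(1)$, with the same uniformity. Slutsky's theorem completes (c). ∎

### A.4 Proof of Theorem 3

Let $J_\eta$ be the distribution function of $-\Psi_\eta$. Gaussian measures on separable Banach spaces are log-concave (Borell, 1974). Since $-\Psi_\eta$ is convex and continuous, $\log J_\eta$ is concave. For $x>0$, Lemma 2(iii), (A.10) and $\sigma\ge\varepsilon^2$ give
$$0<\Pr\{K(\|B_a\|_\infty+\|B_b\|_\infty)\le x\}\le J_\eta(x)\le\Phi(x/\varepsilon^2).$$
Two consequences hold uniformly in $\eta$ and over $\mathcal P_\varepsilon$.

- The lower bound and concavity make the functions $J_\eta$ equi-Lipschitz on $[x_0,\infty)$, for every $x_0>0$.
- The upper bound keeps each quantile of level above $1/2$ away from zero.

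**(a)** Consider any sequence of laws in $\mathcal P_\varepsilon$, and any deterministic positive $x_n$ bounded away from zero. Let $\hat J$ be the distribution function of the subsample values.

The proportion of subsamples with $\sqrt m(\vartheta-\hat\vartheta^*)\le x_n$ is an average, over permutations, of means of $\min_z\lfloor n_z/m_z\rfloor$ independent indicators. Its variance therefore tends to zero. By Lemma 2(ii) at size $m$, its mean is $J_{1/\sqrt m}(x_n)+o(1)$. Since $\sqrt m(\hat\vartheta-\vartheta)=o_p(1)$, equicontinuity gives
$$\hat J(x_n)=J_{1/\sqrt m}(x_n)+o_p(1).\tag{A.11}$$

Fix $0<\gamma<1/2-\alpha$, and take $x_n$ to be the $(1-\alpha-\gamma)$-quantile of $J_{1/\sqrt m}$. By (A.11), $\Pr(\hat c\ge x_n)\to1$. Using Lemma 2(ii) at size $n$, and then monotonicity in $\eta$,
$$\Pr(\vartheta\le U_n)\ge J_{1/\sqrt n}(x_n)-o(1)\ge J_{1/\sqrt m}(x_n)-o(1)=1-\alpha-\gamma-o(1).$$
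Let $\gamma\downarrow0$.

**(b)** At a fixed law, (A.11) and Lemma 2(iii) give $\hat J(x)\to_pJ_0(x)$ for $x>0$. The function $J_0$ is continuous there. Being log-concave, it is strictly increasing wherever $0<J_0<1$. Hence $\hat c$ converges in probability to its $(1-\alpha)$-quantile. Since $\sqrt n(\vartheta-\hat\vartheta)$ has limit law $J_0$, part (b) follows.

**(c)** Under (R), the limiting quantile is $z_\alpha\sigma$. Both proposed limits therefore attain the stated bound.

To prove the bound, fix $x'>x$ and define
$$dP_{z,n}=\Big(1+\frac{x'\psi_z}{\lambda_z\sigma^2\sqrt n}\Big)dP_z.$$
For large $n$ these are probability laws in $\mathcal P_{\varepsilon/2}$. The proof of Lemma 2 applies with the fixed signed measures $G_z=x'\psi_zP_z/(\lambda_z\sigma^2)$. Together with (A.8), it shows that their log upper bound is
$$\vartheta_n=\vartheta+\{x'+o(1)\}/\sqrt n.$$

By Theorem 1, $\vartheta_n$ is the true log WR of a full-data law that satisfies Assumption 1 and generates $(P_{a,n},P_{b,n})$. The event $\{U_n'<\vartheta_n\}$ thus has probability at most $\alpha+o(1)$ under these laws.

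The scores $\psi_z$ are bounded. A Taylor expansion shows that the log likelihood ratio against $(P_a,P_b)$ is asymptotically normal under either law, with variance $x'^2/\sigma^2$ and mean $\pm x'^2/(2\sigma^2)$. By the Neyman–Pearson lemma, the same event has probability at most $\Phi(x'/\sigma-z_\alpha)+o(1)$ under $(P_a,P_b)$. For large $n$ it contains $\{\sqrt n(U_n'-\vartheta)\le x\}$. Letting $x'\downarrow x$ completes the proof. ∎
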